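# WHICH SPECTRAL DATA CAN A DIFFUSION FIT? CRITERIA ON THE TORUS IN DIMENSION THREE AND HIGHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral estimation procedures fit a diffusion operator to finitely many eigenvalues and eigenfunctions obtained from a timeseries. We determine when an arbitrarily accurate fit exists among smooth elliptic diffusions on the torus $T^d$, $d\ge3$, with a given smooth positive invariant density and no a priori bound on the coefficients. The data consist of distinct eigenvalues and bounded left and right eigenfunctions, and accuracy is measured in $L^2$. A fit exists if and only if the joint law of the eigenfunctions satisfies a family of linear inequalities indexed by convex-concave functions. In that case the eigenvalues can be matched exactly and made the leading ones, with an arbitrarily large gap behind them. The proof uses a version of Strassen's theorem for couplings that are martingales forward in one variable and backward in another.

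In the second part we find the corresponding criterion for reversible diffusions, and with it the largest gap that the data allow. We also show that neither criterion is sufficient on $T^2$.

**Key words.** diffusion process, generator, inverse eigenvalue problem, embedding problem, model misspecification, convex order, spectral gap

**AMS subject classifications.** 60J60, 60J35, 62M05, 60E15, 35R30, 47A75

## 1. Introduction.

The slow dynamics of a complex system are often summarized by its invariant density and a few leading eigenpairs of its transition operator. Crommelin and Vanden-Eijnden [10] turn such a summary into a stochastic differential equation. From estimated eigenvalues $\lambda_k$ and eigenfunctions $\phi_k,\xi_k$, $k\le K$, they seek an operator

$$\mathscr L=b\cdot\nabla+\tfrac12\,a:\nabla\nabla \tag{1.1}$$

such that

$$\mathscr L\phi_k=\lambda_k\phi_k,\qquad \mathscr L^\dagger\xi_k=\lambda_k\xi_k, \tag{1.2}$$

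where $\mathscr L^\dagger$ generates the time-reversed process. The method is intended in particular for observations that do not come from a diffusion, such as coarse variables of a larger system.

This raises two questions. The first concerns *existence*. As noted in [10], the system (1.2) may have no solution, and its residuals are minimized instead. For which data does a good fit exist? The second concerns *spurious modes*. An operator satisfying (1.2) may have other eigenvalues that are slower than the prescribed ones. When can the prescribed modes be made the leading ones? Together these questions form an analogue, for truncated spectral data, of the embedding problem for Markov chains [16].

In one dimension, explicit formulas recover a diffusion from its invariant density and one eigenpair [14], or construct one with a given marginal law and exponential autocorrelation [3]. In higher dimensions there are uniqueness and stability theorems, which assume that the data come from an operator in the model class [1, 2, 20]. Existence is understood in special cases. When the process is reversible and the eigenfunctions are the coordinates, (1.2) asks for a positive semidefinite matrix field with given divergence, see [7, 13]. In dimension at least three, finitely many Laplace eigenvalues can be prescribed by imitating a graph [8], and symmetric diffusion energies in three dimensions can approximate nonlocal Dirichlet forms [6]. The nonzero spectra of primitive nonnegative matrices are characterized in [4]. These results do not say which eigenfunctions can accompany a given leading spectrum.

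We answer both questions on $T^d$, $d\ge3$, for distinct eigenvalues and bounded eigenfunctions, with the eigenfunctions matched to arbitrary accuracy in $L^2$. Write the nontrivial equations in (1.2) in real form as $\mathscr L\Phi=B\Phi$, $\mathscr L^\dagger\Xi=B^T\Xi$. We show that a fit exists precisely when

$$\mathbb E\big[\nabla_yf(\Phi,\Xi)\cdot B\Phi\big]\le\mathbb E\big[\nabla_wf(\Phi,\Xi)\cdot B^T\Xi\big] \tag{1.3}$$

for every smooth $f(y,w)$ with bounded second derivatives that is convex in $y$ and concave in $w$. The expectation refers to the invariant measure. If nonreversible diffusions are allowed, the second question imposes no further condition: all other eigenvalues can be moved arbitrarily far to the left.

Section 2 fixes notation. In section 3 we prove this result and discuss its implications. For binned data, (1.3) reduces to a linear program. Furthermore, finitely many bounded decaying modes of any stationary Markov process, with distinct eigenvalues, can be reproduced approximately in law as the leading modes of a three-dimensional diffusion. No scale separation is needed. Section 4 treats reversible diffusions, for which the eigenfunctions do limit the gap. In section 5 we show that the restriction $d\ge3$ cannot be removed. Section 6 contains a discussion.

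## 2. Mathematical preliminaries.

Let $\Omega=T^d=\mathbb R^d/\mathbb Z^d$, and fix a probability measure $\mu=\rho\,dx$ with $\rho$ smooth and positive. A *diffusion* is an operator (1.1) with smooth real coefficients, positive definite $a$, and invariant measure $\mu$. Its eigenvalues are ordered by decreasing real part and counted with algebraic multiplicity.

We write $\langle g,h\rangle=\mathbb E[gh]=\int gh\,d\mu$, without complex conjugation. A dagger denotes the transpose for this pairing, and reversibility means $\mathscr L^\dagger=\mathscr L$. The operator $u\mapsto g\langle h,u\rangle$ is denoted $g\otimes h$. A *Markov operator* is an operator $Pg(x)=\mathbb E(g(X')\mid X=x)$, where $X$ and $X'$ both have law $\mu$.

*Spectral data* are triplets $(\lambda_k,\phi_k,\xi_k)$, $1\le k\le K$, $K\ge2$, with the following properties:

- $\lambda_1=0$ and $\phi_1=\xi_1=1$;
- $\lambda_2,\dots,\lambda_K$ are distinct and have negative real parts;
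- the functions are bounded and measurable, and $\langle\xi_k,\phi_l\rangle=\delta_{kl}$;
- the set of triplets is closed under complex conjugation.

The adjoint eigenfunctions used in [10] are $\psi_k=\rho\bar\xi_k$. We call the data *attainable* if there are diffusions $\mathscr L_m$ with eigentriplets, not necessarily the leading ones, such that $\lambda_k^m\to\lambda_k$, and $\phi_k^m\to\phi_k$, $\xi_k^m\to\xi_k$ in $L^2(\mu)$. Limits must be allowed, since estimated eigenfunctions are often step functions.

Put $n=K-1$. Let $\Phi:\Omega\to\mathbb R^n$ list a real basis of the span of $\phi_2,\dots,\phi_K$, and let $\Xi$ list the dual basis of the span of $\xi_2,\dots,\xi_K$. Then (1.2) reads $\mathscr L\Phi=B\Phi$, $\mathscr L^\dagger\Xi=B^T\Xi$ for a real matrix $B$. A *saddle function* is a smooth function $f(y,w)$ on $\mathbb R^n\times\mathbb R^n$ with bounded second derivatives, convex in $y$ and concave in $w$.

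A *chain* consists of a finite partition of $\Omega$ into measurable bins $\Omega_i$, with $\pi_i=\mu(\Omega_i)>0$, and the generator matrix $Q$ of a jump process with invariant law $\pi$. We identify vectors with step functions and write $\mathcal M$ for averaging over the bins. Two elementary operations will be used.

- Adding $\kappa(1\otimes1-I)$ to $Q$ raises each off-diagonal entry $Q_{ij}$ by $\kappa\pi_j$, and lowers the eigenvalues on functions of mean zero by $\kappa$.
- A jump process on the product of the bins with a finite set, whose invariant law is the product of $\pi$ with a positive law, is again a chain. One simply splits each bin in the corresponding proportions.

## 3. Eigentriplets of general diffusions.

THEOREM 1. *Let $d\ge3$. For spectral data as in section 2, the following are equivalent.*

*(a) The data are attainable.*

*(b) Inequality (1.3) holds for every saddle function.*

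*(c) For every $t>0$ there is a Markov operator $P$ with $P\phi_k=e^{t\lambda_k}\phi_k$ and $P^\dagger\xi_k=e^{t\lambda_k}\xi_k$ for all $k$.*

*(d) For every $\epsilon>0$ and $\Gamma>\max_k|\mathrm{Re}\,\lambda_k|$ there is a diffusion whose eigenvalues in $\{\mathrm{Re}\,\lambda\ge-\Gamma\}$ are exactly $\lambda_1,\dots,\lambda_K$, all simple, with right and left eigenfunctions within $\epsilon$ of $\phi_k$ and $\xi_k$ in $L^2(\mu)$.*

Thus, attainability depends only on $B$ and the joint law of $(\Phi,\Xi)$. The operators in (c) are not required to form a semigroup. We prove the theorem in section 3.4, after constructing in turn a Markov operator, a chain without unwanted eigenvalues, and a diffusion.

### 3.1. Two-sided martingale couplings.

Let $f$ be a saddle function, $z=(y,w)$ and $z'=(y',w')$. Convexity in $y$ bounds $f(y',w)-f(y,w)$ from below, and concavity in $w$ bounds $f(y',w')-f(y',w)$ from below. Adding the bounds gives

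$$f(z')-f(z)\ge\nabla_yf(z)\cdot(y'-y)+\nabla_wf(z')\cdot(w'-w). \tag{3.1}$$

Let $P$ be a Markov operator and $Y,W\in L^2(\mu;\mathbb R^n)$. We apply (3.1) to the values of $(Y,W)$ at $X$ and $X'$. The left side has mean zero, so

$$\mathbb E\big[\nabla_yf(Y,W)\cdot(P-I)Y\big]\le\mathbb E\big[\nabla_wf(Y,W)\cdot(P^\dagger-I)W\big]. \tag{3.2}$$

This is the origin of (1.3). For the converse we need the following result. Without the variable $w$ it is Strassen's theorem [21].

THEOREM 2. *Let $\nu,\nu'$ be compactly supported probability measures on $\mathbb R^n\times\mathbb R^n$. Then $\int f\,d\nu\le\int f\,d\nu'$ for all saddle functions if and only if there are random vectors $(Y,W)\sim\nu$ and $(Y',W')\sim\nu'$ with*

$$\mathbb E(Y'\mid Y,W)=Y,\qquad \mathbb E(W\mid Y',W')=W'. \tag{3.3}$$

*Proof of theorem 2.* If (3.3) holds, take expectations in (3.1).

Conversely, suppose that no such coupling exists. Choose $r>0$ with $|y|,|w|\le r$ on both supports, and let $\mathcal Z=\{|y|,|w|\le4r\}$. To a probability measure on $\mathcal Z\times\mathcal Z$ associate four measures on $\mathcal Z$: its two marginals, the first marginal of its product with $y'-y$, and the second marginal of its product with $w'-w$. These quadruples form a weak-* compact convex set that does not contain $(\nu,\nu',0,0)$. By separation, there are continuous functions $g,g'$ and vector fields $V,U$ on $\mathcal Z$ such that $\int g'\,d\nu'<\int g\,d\nu$ and

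$$g(y,w)+V(y,w)\cdot(y'-y)\le g'(y',w')+U(y',w')\cdot(w-w')$$

on $\mathcal Z\times\mathcal Z$.

Let $f_-(y',w)$ be the maximum of the left side over $y$, and $f_+(y',w)$ the minimum of the right side over $w'$. Then $g\le f_-\le f_+\le g'$. Moreover, $f_-$ is convex in its first argument and $f_+$ is concave in its second. Define

$$f(y,w)=\inf\sum_i\alpha_if_+(y_i,w),$$

where the infimum runs over finite convex combinations $y=\sum\alpha_iy_i$ with $|y_i|\le4r$. This function is convex in $y$. As an infimum of concave functions, it is also concave in $w$. Since $f_-\le f\le f_+$, we have $\int f\,d\nu'<\int f\,d\nu$.

It remains to smooth and extend $f$. Being bounded and convex-concave, it is locally Lipschitz in the interior of $\mathcal Z$. After mollification it is smooth and convex-concave near $\{|y|,|w|\le3r\}$, and the strict inequality persists. Let $\chi\ge0$ be smooth, equal to one for $|y|\le2r$ and zero for $|y|\ge3r$. Let $p$ be smooth and convex with bounded Hessian, zero for $|y|\le r$, and with positive definite Hessian for $2r\le|y|\le3r$. For large $C$,

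$$\chi(y)\chi(w)f(y,w)+C\big(p(y)-p(w)\big)$$

is a saddle function that agrees with $f$ on both supports. It violates the stated inequality. □

### 3.2. Chains with prescribed leading eigenvalues.

Binning a Markov operator preserves its eigentriplets only approximately. For nonnormal operators, approximate eigenvectors need not be close to true ones, so we correct them explicitly.

LEMMA 3. *Assume (c). For all small $\kappa>0$ there is a chain with eigentriplets $(\lambda_k+\kappa,\phi^\kappa_k,\xi^\kappa_k)$, $2\le k\le K$. Together with $(0,1,1)$ they form spectral data, and $\phi_k^\kappa\to\phi_k$, $\xi_k^\kappa\to\xi_k$ in $L^2(\mu)$ as $\kappa\to0$.*

*Proof of lemma 3.* We first construct a chain with eigenvalues $\lambda_k-\kappa$. Given a small $\eta>0$, choose $t\le1$ with $|(e^{t\lambda_k}-1)/t-\lambda_k|\le\eta$ for all $k$, and take $P$ from (c). Choose bins on which all $\phi_k,\xi_k$ oscillate by at most $t\eta$. Then $Q_0=(\mathcal MP-I)/t$, acting on step functions, is a chain.

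Put $\phi_k'=\mathcal M\phi_k$, and let $\xi_k'$ be the dual basis in the span of the $\mathcal M\xi_l$. These functions are uniformly $O(t\eta)$ close to $\phi_k,\xi_k$. They have the same conjugation symmetry, and $\phi_1'=\xi_1'=1$. In the maximum norm,

$$Q_0\phi_k'-\lambda_k\phi'_k=O(\eta),\qquad Q_0^\dagger\xi_k'-\lambda_k\xi'_k=O(\eta),$$

with constants depending only on the data. Define

$$\Pi=\sum_k\phi'_k\otimes\xi'_k,\qquad\Lambda=\sum_k\lambda_k\,\phi'_k\otimes\xi'_k,\qquad\hat Q=\Lambda+(I-\Pi)Q_0(I-\Pi). \tag{3.4}$$

The real matrix $\hat Q$ has the eigentriplets $(\lambda_k,\phi_k',\xi_k')$, and

$$Q_0-\hat Q=(Q_0\Pi-\Lambda)+(\Pi Q_0-\Lambda)(I-\Pi)$$

has $(i,j)$ entry $O(\eta)\pi_j$. If $\eta$ is a sufficiently small multiple of $\kappa$, then $Q_1=\hat Q+\kappa(1\otimes1-I)$ is a chain with positive rates. Its eigentriplets include $(\lambda_k-\kappa,\phi_k',\xi_k')$ for $k\ge2$.

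Next we raise these eigenvalues by $2\kappa$. Put $\beta_k=1+(\lambda_k+\kappa)/N$ for $k\ge2$. We fix $N$ and then $\ell$, both independent of small $\kappa$, so that $1/2<|\beta_k|<1$ and

$$R=1\otimes1+3\sum_{k\ge2}\beta_k^\ell\,\phi_k'\otimes\xi_k'$$

has positive entries. Then $R$ is a stochastic matrix preserving $\pi$.

Attach a level $j\in\{0,\dots,\ell\}$ to the state. At level $0$ the process follows $Q_1$, and it moves to level $1$ at rate $\kappa$. From a level $1\le j<\ell$ it moves to level $j+1$ at rate $N$. These changes of level keep the bin fixed. From level $\ell$ it returns to level $0$ at rate $N$, and at that moment changes bin according to $R$.

The invariant law is the product of $\pi$ with weights proportional to $(1,\kappa/N,\dots,\kappa/N)$. Substitution shows that $\lambda_k+\kappa$ is an eigenvalue. The right eigenvector equals $\phi_k'$ at level $0$ and $3\beta_k^{j-1}\phi_k'$ at level $j\ge1$. The left eigenvector equals $\beta_k^{-j}\xi_k'$ at level $j$. At level $0$, for instance, both equations reduce to $(\lambda_k-\kappa)+\kappa(3-1)=\lambda_k+\kappa$.

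These vectors are uniformly bounded, and the levels $j\ge1$ have total mass $O(\kappa)$. Hence they converge to $\phi_k,\xi_k$. Eigenvectors for different eigenvalues are biorthogonal, and rescaling by factors $1+O(\kappa)$ makes them biorthonormal. □

We now remove all other slow eigenvalues. The process is occasionally stopped and then reset by a matrix of rank $K$, which annihilates the unwanted modes. Resets must be rare, so that the eigenvectors change little. Yet the probability of waiting for one must eventually decay at a very fast rate, and the clock that triggers them must have no slow modes of its own. We use local maxima of independent labels, in the spirit of the markers of finitary coding [15].

LEMMA 4. *Suppose the spectral data are eigentriplets of a chain $Q$. Then (d) holds with a chain in place of a diffusion.*

*Proof of lemma 4.* Take $N>2\Gamma$ so large that $P=I+Q/N$ is stochastic and $\beta_k=1+\lambda_k/N$ satisfies $1/2<|\beta_k|<1$ for $k\ge2$. Take $\ell$ so large that

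$$R=\sum_{k=1}^K\beta_k^\ell\,\phi_k\otimes\xi_k$$

is stochastic. Integers $r\ge\ell$ and $q$ will be chosen below.

*The clock.* Its state is a word $\omega=(\omega_{-r},\dots,\omega_{r+\ell-1})$ with letters in $\{1,\dots,q\}$. In one step the word is shifted to the left and an independent uniform letter is appended. The transition matrix $S$ preserves the uniform law, and $S^{2r+\ell}$ has rank one. Hence $S$ has the simple eigenvalue $1$, and all its other eigenvalues vanish.

Call a position a *peak* if its letter is strictly larger than all other letters within distance $r$. Peaks are more than $r$ apart, so at most one lies in $\{0,\dots,\ell-1\}$. Set

$$M(\omega)=\begin{cases}P&\text{if there is no such peak},\\ I&\text{if it is at }j\ge1,\\ R&\text{if it is at }0.\end{cases}$$

On functions $F$ from words to step functions, define $(\mathbf TF)(\omega)=M(\omega)(SF)(\omega)$. This is a stochastic matrix on pairs of words and bins, and it preserves the product law.

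*The prescribed modes.* Let $e(\omega)=\ell-1-j$ if there is a peak at $j\in\{0,\dots,\ell-1\}$, and $e(\omega)=0$ otherwise. Put $h_k=\beta_k^e$. For every possible clock step $\omega\to\omega'$,

$$h_k(\omega')M(\omega)\phi_k=\beta_kh_k(\omega)\phi_k.$$

Indeed, $e$ remains zero when $M=P$, increases by one when $M=I$, and drops from $\ell-1$ to zero when $M=R$. On the invariant space of functions $u(\omega)\phi_k$, the matrix $\mathbf T$ therefore acts as $\beta_kh_kSh_k^{-1}$. Its only nonzero eigenvalue there is $\beta_k$. This eigenvalue is simple, with right and left eigenvectors $h_k\phi_k$ and $h_k^{-1}\xi_k$.

We have $|h_k^{\pm1}|\le2^\ell$, and $h_k=1$ outside a set of probability at most $\ell/(2r+1)$. We fix $r$ so large that these eigenvectors are within $\epsilon$ of $\phi_k,\xi_k$, whatever the value of $q$.

*The remaining modes.* Suppose for a moment that the letters are independent and continuously distributed. If none of $l_0=2rj+1$ consecutive positions is a peak, then from the middle position one can make $j$ moves of length at most $r$ along which the letters increase. The probability of this is at most $(2r)^j/(j+1)!$. Fix $j$ so that this bound is less than $4^{-l_0}$.

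For large $q$, ties are so unlikely that the probability of no peak in $l_0$ consecutive positions is still less than $4^{-l_0}$. Blocks separated by $2r$ positions are independent, and $l_0+2r\le2l_0$. Hence the probability of no reset in $l$ steps is at most $C2^{-l}$. After increasing $C$, this holds from each of the finitely many initial words.

Let $E=\{g:\langle\xi_k,g\rangle=0\text{ for all }k\}$. The matrix $P$ preserves $E$, and $R$ annihilates it. For $F$ with values in $E$, only clock paths without a reset contribute to $\mathbf T^lF$. Thus $\|\mathbf T^lF\|_\infty\le C2^{-l}\|F\|_\infty$, and the spectral radius on this complementary invariant space is at most $1/2$.

The chain $N(\mathbf T-I)$ has the simple eigenvalues $\lambda_k$. All its other eigenvalues have real part at most $-N/2<-\Gamma$. □

### 3.3. From chains to diffusions.

For symmetric operators, imitating a graph by cells and channels is a known device [6, 8]. Our channels also carry a current. Their conductivity is chosen to reproduce both jump rates of an edge.

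LEMMA 5. *Let $d\ge3$ and let $Q$ be a chain. There are diffusions $\mathscr L_m$, reversible if $Q$ is, such that*

*(i) $(I-\mathscr L_m)^{-1}\to(I-Q)^{-1}\mathcal M$ in operator norm on $L^2(\mu)$;*

*(ii) for every $\Gamma>0$, the eigenvalues of $\mathscr L_m$ in $\{\mathrm{Re}\,\lambda\ge-\Gamma\}$ remain bounded as $m\to\infty$.*

*For fixed bins and $Q$ in a bounded set, $\mathscr L_m$ depends affinely on $Q$, and (i), (ii) hold uniformly.*

Suppose $Q$ has no eigenvalue with real part $-\Gamma$. By (i), (ii) and perturbation theory for compact operators, the eigenvalues of $\mathscr L_m$ to the right of that line converge to those of $Q$, with multiplicities. The associated spectral projections converge as well.

*Proof of lemma 5.* Put $F_{ij}=\pi_iQ_{ij}$ for $i\ne j$. Choose disjoint closed balls $D_i\subset\Omega$, one for each bin. Join each pair $i<j$ by a smooth tube with coordinates $(s,z)$, where $z$ ranges over a $(d-1)$-dimensional disc and $s$ over a neighborhood of $[0,1]$. The parts $s\le0$ and $s\ge1$ lie in $D_i$ and $D_j$, respectively, and the part $0<s<1$ avoids all balls. Since $d\ge3$, the tubes can be chosen disjoint.

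Let $\chi(z)\ge0$ be smooth and compactly supported in the disc, with integral one. Define a symmetric matrix field $A_0$ and a vector field $J$ in the tube by

$$\begin{aligned}(A_0\nabla u\cdot\nabla v)\,dx&=\big((1-s)F_{ji}+sF_{ij}\big)\chi(z)\,\partial_su\,\partial_sv\,ds\,dz,\\ (J\cdot\nabla u)\,dx&=(F_{ij}-F_{ji})\chi(z)\,\partial_su\,ds\,dz.\end{aligned}$$

Cut both fields off smoothly inside the balls and extend them by zero. Then $\nabla\cdot J$ is supported in the interiors of the balls. Its integral over $D_i$ is $\sum_j(F_{ij}-F_{ji})=0$. We can therefore make $J$ divergence free by adding smooth fields supported inside the balls, chosen linearly in $Q$. For reversible $Q$ we have $J=0$.

Let $\zeta_m$ be smooth, with values in $[0,1]$, equal to one on the balls and supported within distance $m^{-2}$ of them. Let $\theta_i$ be a smooth probability density supported in $D_i$. Define

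$$A_m=A_0+(m\zeta_m+m^{-1})I,\qquad\rho_m=(1-m^{-2})\sum_i\pi_i\theta_i+m^{-2},$$

$$\mathscr L_m'=\rho_m^{-1}\big(\nabla\cdot A_m\nabla+J\cdot\nabla\big).$$

For large $m$ we have $A_m\ge mI/2$ on the balls and $A_m\ge m^{-1}I$ everywhere. The operator $\mathscr L_m'$ has invariant density $\rho_m$. Write $\|\cdot\|_m$ for the norm of $L^2(\rho_m\,dx)$, and

$$\mathfrak a(u,v)=-\int v\,(\mathscr L_m'u)\rho_m\,dx=\int\big(A_m\nabla u\cdot\nabla v-vJ\cdot\nabla u\big)dx.$$

Suppose $\|u\|_m^2+\int A_m\nabla u\cdot\nabla\bar u\,dx=O(1)$, and let $\hat u_i$ be the mean of $u$ over $D_i$. The Poincaré inequality gives $\|u-\hat u_i\|_{H^1(D_i)}=O(m^{-1/2})$. It follows that $\hat u=O(1)$ and $\|u\|_{L^2(dx)}=O(m^{1/2})$. Consequently

$$\Big\|u-\sum_i\hat u_i\mathbf 1_{D_i}\Big\|_m=O(m^{-1/2}). \tag{3.5}$$

For a vector $g$, choose a Lipschitz function $v_g$, linear in $g$ and independent of $m$, as follows. It equals $g_i$ on $D_i$, and it equals $(1-s)g_i+sg_j$ on the part $[0,1]\times\operatorname{supp}\chi$ of each tube. We evaluate $\mathfrak a(u,v_g)$ for bounded $g$.

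The term $m\zeta_mI$ contributes only on a shell of volume $O(m^{-2})$. By the Cauchy–Schwarz inequality its contribution is $O(m^{-1/2})$. The same bound holds for the term $m^{-1}I$ and for the current inside the balls. In a tube, the expression

$$\big((1-s)F_{ji}+sF_{ij}\big)\partial_sv_g-(F_{ij}-F_{ji})v_g=F_{ji}g_j-F_{ij}g_i$$

is constant. Integrating $\partial_su$ and using the trace theorem in the balls, we find that the tube contributes $(F_{ji}g_j-F_{ij}g_i)(\hat u_j-\hat u_i)+O(m^{-1/2})$. Summing over the tubes gives

$$\mathfrak a(u,v_g)=-\sum_i\pi_ig_i(Q\hat u)_i+O(m^{-1/2}). \tag{3.6}$$

Now let $u-\mathscr L_m'u=f$ with $\|f\|_m\le1$. Testing with $\bar u$ gives the assumed energy bound, because $J$ is divergence free. Testing with $v_g$ gives

$$\big((I-Q)\hat u\big)_i=\pi_i^{-1}\int_{D_i}f\rho_m\,dx+O(m^{-1/2}). \tag{3.7}$$

Similarly, let $\mathscr L_m'u=\lambda u$ with $\|u\|_m=1$ and $\mathrm{Re}\,\lambda\ge-\Gamma$. The energy is $-\mathrm{Re}\,\lambda\le\Gamma$. Take $g$ to be the complex conjugate of $\hat u$. Then $\int uv_g\rho_m\,dx=1+O(m^{-1/2})$ by (3.5), while (3.6) is bounded. Hence $\lambda=O(1)$.

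It remains to move the balls onto the bins. Any two smooth positive probability densities on $T^d$ are related by a diffeomorphism [19]. Also, for $d\ge2$, every measure-preserving map of the unit cube is a limit in measure of smooth volume-preserving diffeomorphisms that equal the identity near the boundary [5]. Since $\int_{D_i}\rho_m\,dx=\pi_i+O(m^{-2})$, these two facts give a diffeomorphism $\Theta_m$ that carries $\rho_m\,dx$ to $\mu$ and satisfies $\mu(\Theta_mD_i\,\triangle\,\Omega_i)=O(m^{-2})$.

Let $\mathscr L_m$ be the image of $\mathscr L_m'$ under $\Theta_m$. Composition with $\Theta_m$ is unitary, so (3.5) and (3.7) prove (i), and (ii) is preserved. Neither the geometry nor $\Theta_m$ depends on $Q$, which proves the last assertion. □

### 3.4. Proof of theorem 1.

*(a) implies (b).* Taking real parts of fixed linear combinations of the approximating eigenfunctions, we obtain smooth $Y_m,W_m$ with

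$$Y_m\to\Phi,\qquad\mathscr L_mY_m\to B\Phi,\qquad W_m\to\Xi,\qquad\mathscr L_m^\dagger W_m\to B^T\Xi$$

in $L^2(\mu)$. Apply (3.2) to $Y_m,W_m$ with $P=e^{t\mathscr L_m}$, divide by $t$ and let $t\downarrow0$. Since $\nabla f$ is Lipschitz, we can then let $m\to\infty$ to obtain (1.3).

*(b) implies (c).* For a saddle function $f$, the function $f_t(y,w)=f(e^{-tB}y,e^{tB^T}w)$ is also a saddle function. Inequality (1.3) for $f_t$ says that $\frac{d}{dt}\mathbb Ef_t(\Phi,\Xi)\ge0$. Theorem 2 therefore applies to the laws of $(\Phi,\Xi)$ and $(e^{-tB}\Phi,e^{tB^T}\Xi)$.

After undoing the linear map, we have two random vectors $(Y,W)$ and $(Y',W')$, both distributed as $(\Phi,\Xi)$, such that

$$\mathbb E(Y'\mid Y,W)=e^{tB}Y,\qquad\mathbb E(W\mid Y',W')=e^{tB^T}W'.$$

Given these vectors, draw $X$ and $X'$ independently from $\mu$ conditioned on the respective values of $(\Phi,\Xi)$. The resulting Markov operator satisfies (c).

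*(c) implies (d).* Apply lemma 3 with small $\kappa$, then lemma 4, and then add $\kappa(1\otimes1-I)$. We obtain a chain $Q$ with positive rates whose eigenvalues in $\{\mathrm{Re}\,\lambda\ge-\Gamma\}$ are exactly the $\lambda_k$, all simple. Its biorthonormal eigenvectors $\phi_k',\xi_k'$ are within $\epsilon/2$ of the data.

To keep the eigenvalues exact we use a fixed point argument, as in [8]. Let $z=(z_2,\dots,z_K)$ have the same conjugation symmetry as the eigenvalues. For $z$ in a small closed ball about zero,

$$Q^z=Q+\sum_{k\ge2}z_k\,\phi_k'\otimes\xi_k'$$

is a chain with the same $K$ leading eigenvectors. Let $\mathscr L_m^z$ be given by lemma 5. For large $m$, its eigenvalues in the half-plane are simple and equal to $0$ and $\lambda_k+z_k+e_k^m(z)$. Here $e^m$ is continuous, has the same conjugation symmetry, and tends to zero uniformly. Brouwer's theorem gives a solution of $z=-e^m(z)$. Convergence of the spectral projections gives the required eigenfunctions.

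Finally, (d) clearly implies (a). □

### 3.5. Implications for inference.

COROLLARY 6. *Let $d\ge3$.*

*(i) Spectral data that are constant on given bins are attainable if and only if they are eigentriplets of a chain on those bins. This is a linear feasibility problem.*

*(ii) Suppose a stationary continuous-time Markov process, on any state space, has eigentriplets with the properties listed in section 2. Then a diffusion on $T^d$ has exactly these leading eigenvalues, an arbitrarily large gap behind them, and eigenfunctions whose joint law is arbitrarily close to the given one.*

*(iii) Any finite conjugation-invariant subset of $\{\mathrm{Re}\,\lambda<0\}$, together with $0$, is the leading spectrum of a diffusion on $T^d$.*

*Proof of corollary 6.* (i) A chain gives (c) with $P=e^{tQ}\mathcal M$. Conversely, if (c) holds, the chains $(\mathcal MP-I)/t$ satisfy (1.2) with errors that vanish as $t\downarrow0$. The chains on fixed bins form a polyhedral cone. Its image under the linear map $Q\mapsto(Q\phi_k,Q^\dagger\xi_k)_k$ is closed, so an exact solution exists.

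(ii) The derivation of (3.2) applies on any state space, so the joint law satisfies (1.3). Since $\mu$ has no atoms, there are functions on $\Omega$ with this law. Apply theorem 1.

(iii) Apply (ii) to a product of independent processes. For a real eigenvalue use a symmetric two-state chain. For a pair $-\alpha\pm i\omega$, use rotation of a circle at angular speed $\omega$, with uniform resampling at rate $\alpha$. □

By (i), the generator problem for jump processes studied in [9] also decides whether binned data can be fitted by a diffusion. The general objective function in [10] involves only the adjoint eigenpairs. For these the criterion reduces to ordinary convex order.

COROLLARY 7. *Let $d\ge3$, and suppose only the pairs $(\lambda_k,\xi_k)$ of some spectral data are prescribed. They are a limit of the leading eigenpairs of operators $\mathscr L_m^\dagger$, with $\mathscr L_m$ diffusions, if and only if $\mathbb E[\nabla f(\Xi)\cdot B^T\Xi]\le0$ for every smooth convex $f$ with bounded Hessian.*

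*Proof of corollary 7.* Necessity follows from (3.2) as before. Conversely, the proof that (b) implies (c), with $\Phi$ replaced by $0$, gives Markov operators satisfying $P^\dagger\xi_k=e^{t\lambda_k}\xi_k$.

Repeat the first part of the proof of lemma 3, with any bounded dual family $\phi_k$ as in section 2, but now put $\hat Q=\Lambda+(I-\Pi)Q_0$. The difference $Q_0-\hat Q=\Pi Q_0-\Lambda$ involves only the left residuals. We obtain a chain $Q_1$ with positive rates and left eigenpairs $(\lambda_k-\kappa,\xi_k')$, $k\ge2$.

For small $\sigma>0$, the chain $Q_1-\sigma(I-\Pi)$ retains these pairs, while the eigenvalues on the range of $I-\Pi$ move by $-\sigma$. We choose $\sigma$ so that the $K$ selected eigenvalues are simple. Their eigentriplets form spectral data satisfying (c). Apply theorem 1 and let $\kappa\to0$. □

### 3.6. Example: an oscillatory mode.

Condition (1.3) is stronger than the two one-sided conditions together. Let $\theta$ be a function on $\Omega$ that is uniformly distributed on the circle. Let $s(\theta)\in\{-1,1\}$ have period $\pi/2$ and mean $1/2$. Take

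$$\Phi=(\cos\theta,\sin\theta),\qquad\Xi=4s(\theta)\Phi,\qquad B=\begin{pmatrix}-\alpha&-1\\1&-\alpha\end{pmatrix}.$$

Then $\mathbb E[\Phi\Xi^T]=I$. Each of $\Phi$ and $\Xi$ is uniformly distributed on a circle centered at zero. Hence each satisfies its one-sided condition for every $\alpha>0$.

If (1.3) held for arbitrarily small $\alpha$, it would hold for $\alpha=0$. The function $t\mapsto\mathbb Ef(e^{-tB}\Phi,e^{-tB}\Xi)$ would then be nondecreasing and periodic, hence constant. We may take $f=h+C(|y|^2-|w|^2)$ for any smooth compactly supported $h$ and large $C$. The joint law would thus be invariant under simultaneous rotations, which is false because $s$ is not constant. For small $\alpha$, no diffusion fits both sets of eigenfunctions.

## 4. Eigenpairs of reversible diffusions.

Consider real spectral data with $\xi_k=\phi_k$. Write $\kappa_k=-\lambda_k$, ordered so that $0=\kappa_1<\dots<\kappa_K$, and take $\Phi=(\phi_2,\dots,\phi_K)$. For $\gamma>\kappa_K$ and a vector-valued function $u$, define

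$$\mathcal E_\gamma(u)=\sum_{k=1}^K\kappa_k\,|\langle u,\phi_k\rangle|^2+\gamma\,\mathbb E\Big|u-\sum_{k=1}^K\langle u,\phi_k\rangle\phi_k\Big|^2. \tag{4.1}$$

THEOREM 8. *Let $d\ge3$ and $\gamma>\kappa_K$. There are reversible diffusions whose $K$ leading eigenpairs converge to the data, with $\limsup_m\lambda_{K+1}^m\le-\gamma$, if and only if*

$$\mathcal E_\gamma\big(g(\Phi)\big)\le\sum_{k=1}^K\kappa_k \tag{4.2}$$

*for every $p$ and every 1-Lipschitz map $g:\mathbb R^n\to\mathbb R^p$.*

Thus, the identity must maximize (4.1) among all contractions. The proof adapts the duality between fastest mixing and maximum variance unfolding [22].

*Proof of theorem 8.* The Dirichlet form of a reversible diffusion is

$$\mathcal D(u)=\lim_{t\downarrow0}(2t)^{-1}\mathbb E|u(X_t)-u(X_0)|^2.$$

It does not increase under contractions. For the approximating diffusions we therefore have $\mathcal D_m(g(\Phi_m))\le\sum_k\kappa_k^m$. By the spectral theorem, $\mathcal D_m$ dominates the form (4.1) built from its own leading eigenpairs and any $\gamma'<\gamma$, once $m$ is large. Letting $m\to\infty$ and $\gamma'\uparrow\gamma$ gives (4.2).

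Conversely, assume (4.2). Take a sequence of partitions with $\mathcal M\Phi\to\Phi$ in $L^2$, and let $y_i$ be the value of $\mathcal M\Phi$ on bin $i$. For $c_{ij}=c_{ji}\ge0$, write $\mathcal D_c(u)=\sum_{i<j}c_{ij}|u_i-u_j|^2$. Consider the semidefinite program

$$\text{minimize }\mathcal D_c(\mathcal M\Phi)\quad\text{subject to}\quad\mathcal D_c(u)\ge\mathcal E_\gamma(u)\text{ for all scalar step functions }u.$$

It is strictly feasible modulo constant functions, so there is no duality gap. Write the dual variable as the Gram matrix of vectors $g_i$. The dual problem is then to maximize $\mathcal E_\gamma$ over vector-valued step functions with $|g_i-g_j|\le|y_i-y_j|$.

By Kirszbraun's theorem, a 1-Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Each dual feasible function is therefore $g(\mathcal M\Phi)$ for a 1-Lipschitz $g$, and

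$$\mathcal E_\gamma(g(\mathcal M\Phi))^{1/2}\le\mathcal E_\gamma(g(\Phi))^{1/2}+\gamma^{1/2}\|\Phi-\mathcal M\Phi\|_{L^2}.$$

By (4.2), there are feasible $c$ with $\mathcal D_c(\mathcal M\Phi)\le\sum_k\kappa_k+o(1)$.

Consider the reversible chain $Q_{ij}=c_{ij}/\pi_i$. Let $\kappa_k'$ and $u_k$ be the increasing eigenvalues and orthonormal eigenvectors of $-Q$. The constraint and the min-max principle give $\kappa_k'\ge\kappa_k$ for $k\le K$, and $\kappa_k'\ge\gamma$ for $k>K$. Since the $\mathcal M\phi_k$ are asymptotically orthonormal,

$$\sum_{k\le K}\kappa_k'\le(1+o(1))\,\mathcal D_c(\mathcal M\Phi)\le\sum_{k\le K}\kappa_k+o(1).$$

Hence $\kappa_k'\to\kappa_k$, and $\mathcal E_\gamma(u_k)\le\kappa_k+o(1)$ for $k\le K$.

Suppose $u_l\to\phi_l$ for $l<k$, after choosing signs. Then $u_k$ is asymptotically orthogonal to these functions. Since $\kappa_k$ is strictly smaller than all later weights in (4.1), the energy bound forces $\langle u_k,\phi_k\rangle^2\to1$. By induction all $K$ eigenvectors converge. Lemma 5 and a diagonal argument complete the proof. □

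If (4.2) holds for all $\gamma$, every Lipschitz function of $\Phi$ lies in the span of $\phi_1,\dots,\phi_K$. Then $\Phi$ takes exactly $K$ values. This is the simplex structure used to identify metastable states [11].

Without reversibility, a large gap forces no such structure. For $K=2$, every real spectral datum satisfies theorem 1(c), with $P=e^{t\lambda_2}I+(1-e^{t\lambda_2})\,1\otimes1$. Any bounded normalized function of mean zero is therefore approximately both the left and the right second eigenfunction of a diffusion with arbitrarily large $\mathrm{Re}\,\lambda_3/\lambda_2$.

## 5. Diffusions on $T^2$.

THEOREM 9. *Let $d=2$. There are real spectral data, consisting of step functions with $\xi_k=\phi_k$, that satisfy (1.3), satisfy (4.2) for every $\gamma>\kappa_K$, and are not attainable by diffusions, reversible or not.*

The data will come from random walk on a graph without short cycles. Such a walk moves away from its starting point at positive speed for a long time, and we show that this cannot be imitated on a surface. The idea of using this speed as an obstruction appears in [18], and the slow escape of reversible chains in planar metrics is proved in [12]. We need a coarser version, which we obtain from the layering argument of [17].

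LEMMA 10. *Let $H$ be a finite connected graph embedded in $T^2$. Let $\Psi$ map its vertices into a normed space, with adjacent vertices at distance at most one. Call a path short if its image has diameter at most one. Let $Z$ be a stationary reversible discrete-time Markov chain on the vertices, each of whose steps joins the ends of a short path.*

*Run seven copies for $T$ steps, independently given a common starting point, and put $\Delta=\lceil T^{3/4}\rceil$. With probability at least $1-42T^{-1/4}$, two of the endpoints have images within distance $44\Delta$.*

*Proof of lemma 10.* Suppose $f$ changes by at most one in each step of a stationary reversible chain. Since $1-z^l\le l(1-z)$ on $[-1,1]$, the spectral theorem gives $\mathbb E|f(Z_l)-f(Z_0)|^2\le l$. Chebyshev's inequality at the multiples of $\Delta$ yields

$$\mathbb P\Big(\max_{l\le T}|f(Z_l)-f(Z_0)|>2\Delta\Big)\le T^2\Delta^{-3}\le T^{-1/4}. \tag{5.1}$$

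For a vertex set $U$, let $d_U(x,x')$ be the least number of short paths in $U$ whose concatenation joins $x$ to $x'$. It dominates $\|\Psi(x)-\Psi(x')\|$. Subpaths of short paths are short, so its balls are connected, and distance from a fixed point varies by at most one along a short path in $U$.

Fix a vertex $o$ and put $\delta=d_H(o,\cdot)$. For integers $j\ge0$, define

$$U_j=\{j\Delta<\delta\le(j+7)\Delta\},\qquad U_j'=\{(j+1)\Delta<\delta\le(j+6)\Delta\}.$$

Choose a root in each component of $U_j$, and let $\delta_j$ be the $d_{U_j}$ distance to that root.

Call a copy *good* if $\delta$ stays within $2\Delta$ of its initial value, and the same is true of $\delta_j$ whenever the copy stays in $U_j'$ up to time $T$. The chain restricted to $U_j'$, with exits suppressed, is reversible, and its steps change $\delta_j$ by at most one. Each vertex lies in at most five of the sets $U_j'$. By (5.1), a copy fails to be good with probability at most $6T^{-1/4}$.

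Suppose all seven copies are good, and that their endpoints $x_i$ have images more than $44\Delta$ apart. Then $\delta(Z_0)>3\Delta$, since otherwise all endpoints are within $5\Delta$ of $o$. Choose $j$ with $(j+3)\Delta<\delta(Z_0)\le(j+4)\Delta$. All copies stay in $U_j'$. Put $s=\delta_j(Z_0)$. We have $s\ge20\Delta$, since otherwise all endpoints are within $22\Delta$ of the same root.

The following three sets are connected and disjoint:

- $C_1=\{\delta\le j\Delta\}$;
- $C_2$, the set where $\delta_j\le s-20\Delta$ in the component of $U_j$ containing $Z_0$;
- $C_3$, the union of short paths for all steps of the seven copies. It lies in $U_j$, and $\delta_j\ge s-3\Delta$ on it.

From $x_i$, follow a shortest concatenation in $U_j$ towards the root. It reaches a point $x_i'$ with $\delta_j=s-11\Delta$ within $13\Delta$ short paths, and reaches $C_2$ within $22\Delta$. From $x_i'$, also follow a shortest concatenation in $H$ towards $o$. This second route reaches $C_1$ within $7\Delta$ short paths and stays in $U_j$ until then. On that part of it, $s-18\Delta\le\delta_j\le s-4\Delta$, so it avoids $C_2$ and $C_3$.

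Keep the first route strictly between its last visit to $C_3$ and its first visit to $C_2$. Add the second route strictly before it reaches $C_1$. This gives a connected set $A_i$, disjoint from and adjacent to each of $C_1,C_2,C_3$. Its image lies within $22\Delta$ of $\Psi(x_i)$, so the seven sets $A_i$ are disjoint.

Thus $H$ has a $K_{3,7}$ minor. By Euler's formula, a simple bipartite graph with ten vertices on the torus has at most twenty edges. Since $K_{3,7}$ has twenty-one, we have a contradiction. □

*Proof of theorem 9.* Let $T$ be a large integer, and let $G$ be a finite connected 3-regular graph with girth greater than $10T$. Choose bins $\Omega_j$ of equal mass indexed by its vertices. Let $Q$ generate simple random walk on $G$ with jump rate one.

We claim that there are no diffusions $\mathscr L_m$ and smooth real functions $u_j^m,v_j^m$ such that, in $L^2(\mu)$,

$$u_j^m,\ v_j^m\to\mathbf 1_{\Omega_j},\qquad\mathscr L_mu_j^m,\ \mathscr L_m^\dagger v_j^m\to Q\mathbf 1_{\Omega_j}. \tag{5.2}$$

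The claim implies the theorem. Indeed, $Q$ is a limit of symmetric chains with positive rates and simple spectra. The complete eigenbasis of each such chain satisfies (1.3) by (3.2). It satisfies (4.2) for every $\gamma$, because on step functions (4.1) is the Dirichlet form of the chain. If all these data were attainable, a diagonal argument would give (5.2).

Assume (5.2), and write $P=e^{\mathscr L_m}$. Duhamel's formula and contractivity in $L^2(\mu)$ show that $Pg\to e^Qg$ and $P^\dagger g\to e^Qg$ for every step function $g$ on these bins. Define

$$\Psi=\sum_ju_j^m\,d_G(j,\cdot),$$

with values in $\ell^\infty(G)$. The map $j\mapsto d_G(j,\cdot)$ is an isometry. Hence $\Psi$ converges in $L^2$ to an isometric copy of the bin label. The limit of $\mathscr L_m\Psi$ has norm at most one.

For the stationary diffusion $X_s$, consider the martingale

$$N_s=\Psi(X_s)-\Psi(X_0)-\int_0^s\mathscr L_m\Psi(X_r)\,dr.$$

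The distance traveled by the walk in unit time is bounded by a Poisson variable $\mathcal N$ of mean one. Doob's inequality gives

$$\mathbb P\Big(\sup_{s\le1}\|N_s\|\ge1+\log T\Big)\le\mathbb E(\|N_1\|-\log T)_+\le\mathbb E(\mathcal N+1-\log T)_++o(1).$$

This is at most $CT^{-2}+o(1)$, where $C$ is an absolute constant and $o(1)$ refers to $m\to\infty$. Outside an event with probability bounded in the same way, $\Psi(X_{[0,1]})$ has diameter at most $2\log T+6$.

For fixed $m$, cover $T^2$ by a square grid so fine that $\Psi$ oscillates by at most $1/2$ on each closed cell. Let $H$ be the graph of cells sharing a side, and assign to each cell the value of $\Psi/D$ at its center, where $D=2\log T+7$. Let $\mathcal M$ now denote averaging over these cells. The transition matrix $\tfrac12\mathcal M(P+P^\dagger)$ is reversible.

The closed cells met by a continuous path form a connected subset of $H$. Therefore a stationary step joins the ends of a short path except with probability $CT^{-2}+o(1)$. Suppressing the other steps preserves reversibility, and affects seven runs of length $T$ with probability at most $7CT^{-1}+o(1)$. By lemma 10, two of the seven unsuppressed runs end at $\Psi$-distance at most $44\Delta D$, with probability at least $1-42T^{-1/4}-7CT^{-1}-o(1)$.

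On the other hand, by reversibility, any two endpoints have the joint law of positions $2T$ steps apart. Let the mesh tend to zero and then let $m\to\infty$. Their $\Psi$-distance converges in law to the distance traveled by the walk on $G$ in time $2T$. The walk on the 3-regular tree has speed $1/3$. By the girth assumption, this distance exceeds $T/2$ with probability tending to one as $T\to\infty$. Since $44\Delta D<T/2$ for large $T$, the two conclusions contradict each other. □

## 6. Conclusion.

On tori of dimension at least three, we have characterized the spectral data, with distinct eigenvalues and bounded eigenfunctions, that diffusions can reproduce to arbitrary accuracy. For general diffusions the criterion is (1.3). It also suffices for making the prescribed eigenvalues the leading ones. For reversible diffusions with a prescribed gap, the criterion is (4.2). A violation of (1.3) cannot be repaired by a richer parametrization, or by allowing jumps. In two dimensions there is an additional topological obstruction.

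These results have limitations. The eigenfunctions are matched in $L^2$ and not exactly, and in theorem 8 the eigenvalues are also matched only in the limit. The diffusions we construct have coefficients with high contrast and fine spatial structure. The theorems therefore describe what the data permit in the absence of a priori bounds, and they do not give a practical estimator. The gap in theorem 1 concerns the spectrum, and the operators may still have long nonnormal transients. Finally, we have not characterized the attainable data on $T^2$.
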